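# Minimum Base Station Capacity under Delayed Scheduling: A Short Proof via Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract—**Azimi, Gupta, Paul, Buddhikot and Das showed that the least uniform base station capacity needed to meet all flow deadlines is the ceiling of the value of a linear program. In their model, flows may be preempted and moved at no cost, a flow in service occupies one unit of capacity at one station, and bit-rates are constant between given time instants. The difficult step is to turn the service times found by the program into a schedule. We give a short, self-contained proof of the theorem. We begin with a schedule that ignores the capacities, and even out the loads two time slots at a time, in the manner of de Werra's equitable colorings. The argument applies directly to real-valued data and uses no matching theorem, convexity or limit.

## I. Introduction

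A cellular network needs less capacity when some of its traffic can wait. Azimi et al. [1] quantify the saving by giving each flow a deadline and asking for the least capacity that meets all the deadlines. Their main theorem [1, Theorem 1] answers this question exactly when all base stations (BSes) have the same integer capacity: solve a linear program (LP) and round its value up. Their algorithm for non-uniform capacities and their semi-online algorithms build on the same LP.

**The Difficulty.** The LP says *how long* each BS serves each flow within a time interval, but not *when*. A schedule must meet two requirements at every instant: no flow is at two BSes, and no BS exceeds its capacity. That both can be met is Lemma 2 of [1], whose proof is deferred there to a separate reference.

**Approach.** We meet the first requirement by letting each flow visit its BSes one after another. From then on, we only let flows exchange their places in two time slots of equal length, which cannot violate that requirement. Finitely many exchanges make the load of every BS vary by at most one. An integer load that varies by at most one never exceeds the ceiling of its average, so the second requirement follows.

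## II. Model, Problem Formulation, and Related Work

### A. Model

We work in the model of [1], with $n$ flows and $J$ BSes.

**Flows and Intervals.** Flow $i$ has an arrival time $a_i$, a deadline $d_i$, a size $s_i$, and a set of BSes that cover it. Let $T_1<T_2<\cdots$ list the arrival times and deadlines. *Interval $t$* is $[T_t,T_{t+1})$, and its length is $\Delta_t$. During interval $t$, BS $j$ can serve flow $i$ at a constant bit-rate $\alpha_{ijt}\ge 0$. We call $(i,j,t)$ *admissible* if interval $t$ lies in $[a_i,d_i]$ and $j$ covers $i$ during it.

**Mobility.** Rates and coverage may also change at finitely many other instants. We add these instants to the list $T_1,T_2,\dots$, and nothing below is affected.

**Schedules.** At each instant, a *schedule* either leaves a flow idle or assigns it to a single admissible BS. Preemption and hand-off are free. The *load* of a BS is the number of flows assigned to it at that instant. Flow $i$ is *completely served* if it receives $s_i$ bits in total.

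### B. Problem Formulation and Contributions

1) **Minimize Uniform Capacity (MUC).** Find the least integer $k\ge0$ for which some schedule completely serves all flows with every load at most $k$. Section III proves that the algorithm of [1] solves this problem exactly.

2) **Minimize Total Capacity (MTC).** Allow each BS its own integer capacity $k_j$, and minimize $\sum_j k_j$. Section IV obtains the additive guarantee of [1, Theorem 3] from the same argument.

These results belong to [1]. Our contribution is the proof.

### C. Related Work

**Proofs via Matchings.** For unit capacities, the conversion of service times into a schedule is due to Gonzalez and Sahni [2]. Lawler and Labetoulle [3] combined it with an LP. To follow this route, one splits each BS into unit servers and pads the matrix of service times until all row and column sums agree. One then repeatedly extracts a matching, using Hall's or Birkhoff's theorem [4]. We have not seen the deferred proof of [1, Lemma 2], so our comparison is with the published routes.

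**Proofs via Cycles.** The shortest earlier route we know is the cycle proof of Birkhoff's theorem; see [5], [6], and, for capacities, [7]. One first makes the normalized row and column sums integral with dummy entries, or else treats paths as a separate case. One then finds an even cycle of fractional entries and perturbs it in both directions. Finally, one recovers a convex combination of assignments, by the extreme point theorem or by induction.

**Equitable Colorings.** The closest earlier work is de Werra's theorem [8] that bipartite multigraphs have equitable edge colorings with any number of colors. For integer data, our Lemma 2 follows from that theorem, and the idea of rebalancing two classes at a time comes from its usual proof. Our Lemma 1 is the classical fact that every multigraph has a balanced orientation, proved by the standard splitting-off induction. We claim neither idea as new.

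We arrange these ideas so that the remaining machinery can be dropped. Since the constraint on flows holds from the start, only the BSes need balancing, and no dummy flows, unit servers or parity arguments are required. Since we cut slots and count those of extreme load, real data need no discretization or limit. The saving over the cycle route is mainly in tools rather than in lines: our construction only counts, swaps and cuts, and the capacities play no part in it.

## III. Minimizing Uniform Capacity (MUC) Problem

**LP Formulation.** The LP of [1] has a variable $k\ge 0$ for the capacity, and variables $x_{ijt}\ge0$ for the time that flow $i$ spends at BS $j$ in interval $t$. It minimizes $k$ subject to:

1) $x_{ijt}=0$ unless $(i,j,t)$ is admissible.
2) $\sum_{j,t}\alpha_{ijt}x_{ijt}=s_i$ for all $i$.
3) $\sum_i x_{ijt}\le k\Delta_t$ for all $j,t$.
4) $\sum_j x_{ijt}\le \Delta_t$ for all $i,t$.

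The *LP-based algorithm* returns $\lceil K\rceil$, where $K$ is the optimal value. The LP has polynomial size, so this takes polynomial time on rational input.

**Proof of Correctness and Optimality.** We first balance two slots, and then a whole interval.

**Lemma 1:** *In any finite list of ordered pairs of symbols, some pairs can be reversed so that, for each symbol, its numbers of left and right occurrences differ by at most one.*

PROOF: We use induction on the number of pairs. If no symbol occurs in two different pairs of the list, there is nothing to do. Otherwise, after reversals, two of the pairs read $(a,c)$ and $(c,b)$, where $a,b,c$ need not be distinct. Replace them by the single pair $(a,b)$ and balance the shorter list. Then expand $(a,b)$ back into $(a,c),(c,b)$, or, if it was reversed, expand $(b,a)$ into $(b,c),(c,a)$. The expansion adds one $c$ to each side and changes no other count. ∎

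**Lemma 2:** *Let $T>0$, let $k_j$ be integers, and let $x_{ij}\ge0$ be real numbers with*

$$\sum_j x_{ij}\le T \ \text{ for each flow } i,\qquad \sum_i x_{ij}\le k_jT\ \text{ for each BS } j.$$

*Then $[0,T)$ can be divided into finitely many slots, with each flow assigned to at most one BS in each slot, so that flow $i$ spends total time $x_{ij}$ at BS $j$ and the load of BS $j$ never exceeds $k_j$.*

PROOF: Let each flow $i$ visit BSes $1,\dots,J$ in turn, staying for time $x_{ij}$ at BS $j$, and then remain idle. The switching times divide $[0,T)$ into finitely many slots of positive length. Define the *spread* of a BS as its largest load minus its smallest load.

Suppose that some BS $j$ has smallest load $m$ and largest load $M\ge m+2$. Perform the following step.

> Take a slot where $j$ has load $m$ and a slot where it has load $M$. If their lengths differ, cut the longer one in two, so as to obtain two slots of equal length. For each flow, write down the pair of its places in these two slots, treating "idle" as a place. Reverse pairs as in Lemma 1, and reassign the flows accordingly.

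The step preserves all service times, and each flow still has one place per slot. The two loads of any BS keep their sum and now differ by at most one. Hence they lie between its two old loads, and no spread grows.

For $j$, both new loads lie strictly between $m$ and $M$. Thus the number of slots where $j$ has load $m$ or $M$ decreases: the cut adds at most one such slot, and the reassignment removes two. Repeat the step with the same $j,m,M$ until one of the loads $m,M$ no longer occurs at $j$. The spread of $j$ has then decreased.

Spreads are non-negative integers, so after finitely many such rounds every spread is at most one. If a BS $j$ now had load at least $k_j+1$ in some slot, it would have load at least $k_j$ in all the others. This would give $\sum_i x_{ij}>k_jT$, a contradiction. ∎

**Theorem 1:** *If the LP is feasible, with optimal value $K$, then $\lceil K\rceil$ is the optimal solution of the MUC problem. If the LP is infeasible, then no capacity suffices.*

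PROOF: Suppose that a schedule completely serves all flows with integer capacity $k$. Its service times satisfy constraints 1–4. Hence the LP is feasible and $k\ge K$, so $k\ge\lceil K\rceil$.

Conversely, take an optimal LP solution. By constraints 3 and 4, Lemma 2 applies to each interval $t$, with $T=\Delta_t$, $x_{ij}=x_{ijt}$ and $k_j=\lceil K\rceil$. Concatenate the resulting assignments. They are admissible by constraint 1, and they completely serve every flow by constraint 2. ∎

**Constructing the Schedule.** The proof of the theorem is now complete, since MUC asks only for the capacity. If the schedule is also wanted, a standard pruning step makes the construction polynomial on rational input.

In each interval, we start with at most $nJ+1$ slots and perform at most $nJ$ rounds. A round has at most as many steps as it has initial slots, so it at most doubles the number of slots. After each round, represent every slot by its $0/1$ assignment matrix with an extra coordinate equal to $1$. While these vectors are linearly dependent, shift the slot lengths along a dependency until a length first reaches zero, and delete the slots of length zero.

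This preserves $T$ and every $x_{ij}$, increases no spread, and leaves at most $nJ+1$ slots. Their lengths are the unique solution of a $0/1$ linear system with right-hand side $(x,T)$. Their bit sizes therefore remain polynomially bounded from round to round.

## IV. Minimizing Total Capacity (MTC) Problem

For MTC, replace $k$ by $k_j\ge 0$ in constraint 3, and minimize $\sum_j k_j$.

**Corollary 1:** *If this LP is feasible, with optimal capacities $K_j$, then the capacities $\lceil K_j\rceil$ suffice to completely serve all flows. Their sum is at most $\mathrm{OPT}+J$, where $\mathrm{OPT}$ is the optimal total capacity.*

PROOF: For sufficiency, apply Lemma 2 to each interval with $k_j=\lceil K_j\rceil$. An optimal schedule gives a feasible LP solution, so $\sum_j K_j\le\mathrm{OPT}$. Rounding up adds less than one for each BS. ∎

## V. A Remark on Online Scheduling

The results above are offline. The semi-online guarantee of [1, Theorem 6] does not follow from them, and it fails as stated. It asserts that the SOG algorithm of [1], which prefers flows of least allowable delay, completely serves every historical instance when given the "$g$-capacities". The following counterexample is of a kind familiar in real-time scheduling [9].

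Take one BS, unit rates, and a single historical instance. Its flows, written as (arrival, size, deadline), are

$$A,B=(0,1,2),\qquad C=(0,2,4),\qquad D,E=(2,2,4).$$

The historical schedule serves $A,B,D$ in turn on one channel and $C,E$ on another. It serves two flows throughout $[0,4)$, so the $g$-capacity is $2$. During $[0,1)$, SOG serves $A$ and $B$, whose allowable delay is $1$, while that of $C$ exceeds $1$. At time $2$, five units of work therefore remain, and only four can be done by time $4$.

## VI. Conclusions

The optimality of the LP-based algorithm rests on one fact. Within an interval, service can be rearranged so that the load of every BS varies by at most one. This fact follows from an induction on a list of pairs and a count of slots. It also explains why rounding up the LP value is enough: each BS can be held to the ceiling of its average load, and this can be done for all BSes at once.
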